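# The Maximum Admissible Lipschitz Constant of Sampled-Data Observers: A Sharp Second-Order Loss in the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the admissible Lipschitz constant of a nonlinear observer is lost by sampling. The plant is $\dot x=Ax+f(x,t)$, with a known, globally Lipschitz, possibly time-varying nonlinearity and a noise-free linear output. Let $\gamma^*(T)$ be the supremum of the Lipschitz constants for which every such plant has an observer, of any structure, at sampling period $T$. For the Euclidean norm it is shown that $0\le\gamma^*(0)-\gamma^*(T)\le3\|A\|^3T^2$ in every dimension, and that the exponent cannot be improved. Up to an exponentially small additive term, the fraction lost is at most an absolute constant times $(\|A\|T)^2$. For the $\ell_p$ norm the sharp exponent is $\min\{p,p/(p-1)\}$. The Euler model can understate the admissible constant by an amount of order $T$, and it can have an observer when the plant has none. Finally, a one-step smoothing $H_\infty$ observer is obtained from the continuous-time linear matrix inequality (LMI). It retains the Euclidean Lipschitz constant certified by that LMI up to second order, also under aperiodic sampling.

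## 1. Introduction

The standard measure of quality of a Lipschitz observer design is the largest Lipschitz constant that it admits [1], [2]. Abbaszadeh and Marquez [3] maximize this constant for sampled-data systems by LMI optimization. As the exact discrete-time model is rarely available, they also apply their design to the Euler model, within the framework of [4], and they suggest higher-order models as a next step. The constant obtained in this way is affected by the LMI, by the approximate model, and by the fact that the output is seen only at the sampling instants. The first two effects depend on the designer. This paper determines the worst-case order of the third, which no design can avoid.

It is classical that fast sampling preserves the observability of linear systems [5]; see [6] for nonlinear systems. For Lipschitz systems, sufficient bounds on the sampling period come from output predictors [7], reachable sets [8] and hybrid Lyapunov functions [9]. Conditions under which approximate discretizations inherit detectability are given in [10]. These results concern a given plant, observer or Lyapunov function. They do not compare the best sampled-data Lipschitz constant with the best continuous-time one.

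Rates are known for some related quantities. Quadratic costs of linear regulators and Kalman filters have a second-order dependence on the sampling period [11], [12]. For problems with pointwise bounds, the general results are of first order. Examples are Euler's method for state-constrained differential inclusions [13] and the sampling law for attractor intensity, where first order is sharp [14]. The closest idea to ours is due to Veliov [15], who obtained second-order approximations of strongly convex inclusions on a finite interval. Our problem also has an equality constraint on the state and an infinite horizon, and no constraint qualification is assumed.

We treat known, globally Lipschitz nonlinearities with arbitrary time dependence and exact linear measurements. For the Euclidean norm and periodic sampling, we prove that the loss is of second order, with a constant that involves only $\|A\|$. We then give a relative form of the bound and find the sharp exponent for every $\ell_p$ norm. To our knowledge, no such bounds were available. They apply to the limit over all observers, which can exceed the value given by the standard LMI. For the LMI value itself, we construct an observer with second-order loss.

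Section 2 defines the admissible constant and characterizes it. Section 3 contains the bounds and proves their sharpness. Section 4 examines the Euler model. Section 5 gives the $H_\infty$ observer and an example.

## 2. Filtering Framework

Consider the system

$$
\dot x=Ax+f(x,t),\qquad y=Cx, \tag{1}
$$

where $x\in\mathbb R^n$ and $C$ has full row rank $m<n$. The norm $|\cdot|$ is Euclidean unless an $\ell_p$ norm is specified, and $a=\|A\|$ is the induced norm. The class $\mathcal F_\gamma$ consists of the functions $f$, measurable in $t$ and with $f(0,\cdot)$ locally bounded, such that

$$
|f(x,t)-f(x',t)|\le\gamma|x-x'|\qquad\text{for all }x,x',t.
$$

The time dependence accounts for known inputs.

For $T>0$ the data are the samples $y(kT)$, and we put $h=T$. For $T=0$ the output is measured continuously, and we put $h=1$. An *observer* is any rule, possibly depending on $f$, that maps the data up to time $kh$ to an estimate $\hat x_k$ such that $\hat x_k-x(kh)\to0$ along every solution. The *maximum admissible Lipschitz constant* is

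$$
\gamma^*(T)=\sup\{\gamma\ge0:\ \text{(1) has an observer for every } f\in\mathcal F_\gamma\},\qquad \sup\emptyset=0 .
$$

A locally absolutely continuous function $e$ on an interval is *$(\gamma,T)$-hidden* if

$$
|\dot e-Ae|\le\gamma|e|\ \text{ a.e.},\qquad Ce(t)=0\ \text{ at all measurement times}.
$$

The measurement times are $T\mathbb Z$ for $T>0$ and all times for $T=0$. The difference of two solutions with the same data is hidden. A hidden function is *persistent* if it is defined on $\mathbb R$, is not identically zero, and is bounded on $(-\infty,0]$.

For any $\lambda\ge a+\gamma$, Gronwall's inequality gives

$$
|e(s)|\le \exp(\lambda|s-t|)\,|e(t)|,\qquad |e(s)-e(t)|\le\lambda|s-t|\exp(\lambda|s-t|)\,|e(t)| . \tag{2}
$$

In particular, a nonzero hidden function never vanishes. The next lemma is the usual uniformity argument for homogeneous differential inclusions.

**Lemma 1.** *For any $\ell_p$ norm, $\gamma\ge0$ and $T\ge0$, the following are equivalent.*

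*(i) System (1) has an observer for every $f\in\mathcal F_\gamma$.*

*(ii) There is no persistent $(\gamma,T)$-hidden function.*

*(iii) There are $c,\alpha>0$ such that, for every $f\in\mathcal F_\gamma$ and every initial guess $x^0$, some observer satisfies $|\hat x_k-x(kh)|\le c\exp(-\alpha kh)|x^0-x(0)|$.*

**Proof:** Let (D) be the statement that every hidden function on $[0,\infty)$ tends to zero. The differential inequality is equivalent to
$$
\Big|e(t)-e(s)-\int_s^tAe\Big|\le\gamma\int_s^t|e|\qquad(s<t),
$$
so it passes to locally uniform limits. By (2) and the Arzelà–Ascoli theorem, any sequence of hidden functions with $|e(0)|=1$, defined on increasing intervals, has a subsequence converging to a hidden function.

*(i) implies (D).* Let $e\neq0$ be hidden and $\delta=\dot e-Ae$. Choose a measurable $\nu(t)$ of dual norm one with $\nu^Te=|e|$, and put $f(x,t)=\delta(t)\nu(t)^Tx/|e(t)|$. Then $f\in\mathcal F_\gamma$ after a change on a null set of times. Both $e$ and $0$ solve (1), with the same data. Hence $e(kh)\to0$, and $e\to0$ by (2).

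*(ii) implies (D).* If a hidden $e$ does not tend to zero, there are $c>0$ and $k_j\to\infty$ with $|e(k_jh)|\ge c\max_{k\le k_j}|e(kh)|$. A limit of the functions $e(k_jh+\cdot)/|e(k_jh)|$ is persistent.

*(D) implies (ii) and (iii).* There is an $N$ such that every hidden function on $[0,Nh]$ satisfies $|e(kh)|\le|e(0)|/2$ for some $1\le k\le N$. Otherwise a limit of counterexamples would violate (D). Iteration and (2) give
$$
|e(kh)|\le c\exp(-\alpha kh)|e(0)|
$$
for all hidden functions on $[0,kh]$. Applying this on $[-kh,0]$ proves (ii). For (iii), select among the solutions consistent with the data one whose initial state is nearest to $x^0$, and let $\hat x_k$ be its value at $kh$. Its difference from $x$ is hidden and has initial norm at most $2|x^0-x(0)|$.

Finally, (iii) implies (i). $\triangle$

Thus persistent hidden functions exist for $\gamma>\gamma^*(T)$ and do not exist for $\gamma<\gamma^*(T)$. A nonzero constant vector in $\ker C$ is $(a,0)$-hidden, so

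$$
0\le\gamma^*(T)\le\gamma^*(0)\le a . \tag{3}
$$

## 3. Admissible Lipschitz Constant For Nonlinear Sampled-Data Systems

Our goal is to turn a function hidden from the samples into one hidden from the continuous output, with only a small increase of $\gamma$. We use Schoenberg's quadratic smoothing spline [16].

Write $e_k=e(kT)$. For $t=(k-\frac12+\theta)T$ with $0\le\theta\le1$, define

$$
\tilde e(t)=e_k+\frac{\theta^2}{2}(e_{k+1}-e_k)-\frac{(1-\theta)^2}{2}(e_k-e_{k-1}). \tag{4}
$$

Equivalently, $\tilde e(t)=\sum_kB(t/T-k)e_k$, where the quadratic B-spline $B$ is a $C^1$ probability density supported on $[-\frac32,\frac32]$. If $Ce_k=0$ for all $k$, then $C\tilde e\equiv0$. It is convenient to write weighted time averages as expectations.

**Lemma 2.** *For each $t$ there are random variables $S$ and $\kappa$ with*
$$
|S-t|\le\tfrac32T,\qquad \mathbb E\kappa=0,\qquad|\kappa|\le1,\qquad \mathbb E\kappa^2\le\kappa_0^2:=\tfrac7{48},
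$$
*such that every locally Lipschitz $e:\mathbb R\to\mathbb R^n$ satisfies*

$$
\dot{\tilde e}(t)=\mathbb E\,\dot e(S),\qquad \mathbb E\,e(S)-\tilde e(t)=T\,\mathbb E[\kappa\,\dot e(S)], \tag{5}
$$

*and, in the Euclidean norm,*

$$
\mathbb E|e(S)-\mathbb Ee(S)|^2\le(2T/\pi)^2\,\mathbb E|\dot e(S)|^2. \tag{6}
$$

**Proof:** Let $W$ be uniform on $[0,1]$. Independently of $W$, choose

$$
(S,\kappa)=\begin{cases}\big((k+W)T,\ \ 1-W-\frac\theta2\big)&\text{with probability }\theta,\\[2pt]\big((k-W)T,\ \ W-1+\frac{1-\theta}2\big)&\text{with probability }1-\theta.\end{cases}
$$

The conditional means of $\kappa$ are $(1-\theta)/2$ and $-\theta/2$, and both conditional variances are $1/12$. Hence $\mathbb E\kappa=0$ and $\mathbb E\kappa^2=\frac1{12}+\frac14\theta(1-\theta)\le\frac7{48}$.

Differentiating (4) gives the first identity in (5). Next,
$$
\mathbb Ee(S)=e_k+\theta T\int_0^1(1-u)\,\dot e((k+u)T)\,du-(1-\theta)T\int_0^1(1-u)\,\dot e((k-u)T)\,du .
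$$
Subtracting (4), with the differences written as integrals of $\dot e$, gives the second identity.

The left side of (6) is at most $\mathbb E|e(S)-e_k|^2$. Now apply Wirtinger's inequality $\int_0^1|g-g(0)|^2\le\frac4{\pi^2}\int_0^1|g'|^2$ on each of the two sampling intervals. $\triangle$

In what follows $\delta=\dot e-Ae$, and
$$
\bar e=\mathbb Ee(S),\quad\bar\delta=\mathbb E\delta(S),\quad r^2=\mathbb E|e(S)|^2,\quad\sigma_e^2=\mathbb E|e(S)-\bar e|^2,\quad\sigma_\delta^2=\mathbb E|\delta(S)-\bar\delta|^2 .
$$
By (5), $\dot{\tilde e}-A\tilde e=\bar\delta+A(\bar e-\tilde e)$. Therefore, in any norm and for $0\le\gamma'\le a$,

$$
|\dot{\tilde e}-A\tilde e|-\gamma'|\tilde e|\le|\bar\delta|+2a|\bar e-\tilde e|-\gamma'|\bar e| . \tag{7}
$$

If the norm is Euclidean and $e\ne0$ is $(\gamma,T)$-hidden, the variance decomposition gives

$$
|\bar\delta|^2+\sigma_\delta^2\le\gamma^2r^2,\qquad |\bar e|\ge r-\sigma_e^2/r . \tag{8}
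$$

The first inequality explains the second-order law. An oscillation of $\delta$ between the samples shifts the state by order $T\sigma_\delta$, but it uses up an amount $\sigma_\delta^2$ of the squared Lipschitz bound.

**Theorem 1.** *Consider system (1) with the Euclidean norm. For every $T>0$,*
$$
0\le\gamma^*(0)-\gamma^*(T)\le3\|A\|^3T^2 .
$$

**Proof:** Put $b=aT$. By (3) we may assume $a>0$. If the upper bound fails, there is $\gamma>\gamma^*(T)$ with $\gamma':=\gamma+3ab^2<\gamma^*(0)\le a$. Let $e$ be persistent and $(\gamma,T)$-hidden.

Since $|\dot e|\le2a|e|$, (6) gives $\sigma_e\le4br/\pi$. Since $\mathbb E\kappa=0$, (5) gives
$$
|\bar e-\tilde e|\le\kappa_0T(a\sigma_e+\sigma_\delta).
$$
By (8) and the Cauchy–Schwarz inequality,
$$
|\bar\delta|+2\kappa_0b\,\sigma_\delta\le\gamma r\sqrt{1+4\kappa_0^2b^2}\le\gamma r+2\kappa_0^2ab^2r,
\qquad \gamma'|\bar e|\ge\gamma'r-\frac{16}{\pi^2}ab^2r .
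$$
Substitution into (7) yields
$$
|\dot{\tilde e}-A\tilde e|-\gamma'|\tilde e|\le\Big(2\kappa_0^2+\frac{8\kappa_0}{\pi}+\frac{16}{\pi^2}-3\Big)ab^2r<0,
$$
because the three positive terms are less than $0.30$, $0.98$ and $1.63$.

Thus $\tilde e$ is $(\gamma',0)$-hidden. It is nonzero because the inequality is strict, and it is bounded on $(-\infty,0]$ by (4). This contradicts $\gamma'<\gamma^*(0)$. $\triangle$

**Remark 1.** If $\gamma<\gamma^*(0)-3\|A\|^3T^2$, Lemma 1 gives a globally exponentially convergent sampled-data observer for every $f\in\mathcal F_\gamma$. This includes time-invariant nonlinearities and inputs applied through a zero-order hold. The constant $\gamma^*(0)$, however, is always the one defined by the whole class $\mathcal F_\gamma$.

For a weakly observable pair, $\gamma^*(0)$ may be far smaller than $\|A\|$, and Theorem 1 then needs a very small $T$. The next theorem shows that the loss is essentially proportional to $\gamma^*(0)$.

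**Theorem 2.** *There is an absolute constant $c_0$ such that, for system (1) with the Euclidean norm, $a=\|A\|>0$ and every $T>0$,*
$$
\gamma^*(0)-\gamma^*(T)\le c_0(aT)^2\left[\gamma^*(0)+a\exp\Big(-\frac1{16(aT)^2}\Big)\right].
$$

**Proof:** Rescaling time replaces $(A,\gamma,T)$ by $(TA,T\gamma,1)$, so let $T=1$. The claim is trivial when $c_0a^2\ge1$. We may therefore assume that $\lambda:=2a\le1$ is below a small absolute constant, and also that $\gamma^*(T)<a$. Take $\gamma^*(T)<\gamma\le a$ and a persistent $(\gamma,1)$-hidden $e$. The letter $c$ denotes absolute constants.

We smooth the spline once more. Let $\eta=K*\tilde e$, where $K$ is the probability density
$$
K(u)=Z^{-1}\Big(\frac{\sin u}{u}\Big)^4\exp(-\lambda^2u^2).
$$
Here $Z^{-1}\le c$. The Gaussian factor and (2) make all integrals below converge, and $C\eta\equiv0$.

Fix $t$. Draw $U$ with density $K$, and then draw $(S,\kappa)$ from Lemma 2 at time $t-U$. Define $\bar e,\bar\delta,r,\sigma_e,\sigma_\delta$ with this new $S$. Then (5) holds with $\eta$ in place of $\tilde e$, (8) remains valid, $\mathbb E\kappa=0$ and $|\kappa|\le1$. Hence

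$$
\dot\eta-A\eta=\bar\delta+A\,\mathbb E[\kappa\delta(S)]+A^2\,\mathbb E[\kappa e(S)] . \tag{9}
$$

Put $D=|S-t|\le|U|+\frac32$ and $\rho=|e(t)|$. Since $2\lambda|u|-\lambda^2u^2\le1$, we have $\mathbb E[D^2\exp(2\lambda D)]\le c$. By (2),
$$
\mathbb E|e(S)-e(t)|^2\le ca^2\rho^2 .
$$
It follows that $\sigma_e\le ca\rho$. Since also $|\bar e-\eta|\le2ar$, both $r$ and $|\eta(t)|$ lie in $[\rho/2,2\rho]$ for small $a$.

From (8) and $|\bar e-\eta|\le a\sigma_e+\sigma_\delta$ we get $r\le|\eta|+\sigma_\delta+ca^2\rho$. Also $|\bar\delta|+2a\sigma_\delta\le\gamma r(1+2a^2)$. Thus (9) gives
$$
|\dot\eta-A\eta|\le\gamma|\eta|+ca^2\gamma\rho+\big|A^2\mathbb E[\kappa e(S)]\big| .
$$
By variation of constants, $|e(S)-\exp(A(S-t))e(t)|\le\gamma D\exp(\lambda D)\rho$. Consequently

$$
|\dot\eta-A\eta|\le\big(\gamma+ca^2\gamma+2\|R(t)\|\big)|\eta|,\qquad R(t):=A^2\,\mathbb E[\kappa\exp(A(S-t))] . \tag{10}
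$$

It remains to bound $R$. Identity (9) does not require $e$ to be hidden, so we may apply it to $s\mapsto\exp(As)v$. For this function $\delta=0$ and $\eta(t)=\Gamma(t)\exp(At)v$, where
$$
\Gamma(t)=\sum_k(K*B)(t-k)\exp(-A(t-k)).
$$
The matrix $\Gamma$ is smooth, $1$-periodic and commutes with $A$. Therefore $R=\dot\Gamma$. The $j$th Fourier coefficient of $\Gamma$ is $K_jB_j$, where
$$
K_j=\int K(u)\exp(-Au)\exp(-2\pi iju)\,du
$$
and $B_j$ is defined in the same way. Clearly $\|B_j\|\le c$.

For $j\ge1$, move the contour in $K_j$ to $\mathbb R-i\zeta$, with $\zeta=1/(2\lambda^2)\ge\frac12$. This is allowed because $K$ is entire and has Gaussian decay in horizontal strips. On the new contour,
$$
|K(u-i\zeta)|\le\frac{c\exp(\frac92\zeta-\lambda^2u^2)}{(u^2+\frac14)^2},\qquad\|\exp(-A(u-i\zeta))\|\le\exp\big(a|u|+\tfrac12\zeta\big).
$$
As $a|u|-\lambda^2u^2\le\frac1{16}$, we obtain
$$
\|K_j\|\le c\exp(-(2\pi j-5)\zeta)\le c\exp\big(-j/(8a^2)\big).
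$$
Negative $j$ follow by conjugation. Summing the differentiated Fourier series gives
$$
\|R(t)\|\le c\exp\big(-1/(8a^2)\big)\le ca^3\exp\big(-1/(16a^2)\big).
$$

Since $|\eta|$ is comparable to $|e|$, (10) shows that $\eta$ is persistent and hidden from the continuous output. Hence
$$
\gamma^*(0)\le\gamma+ca^2\big[\gamma+a\exp(-1/(16a^2))\big].
$$
Let $\gamma\downarrow\gamma^*(T)$ and use (3). $\triangle$

**Remark 2.** If $\gamma^*(0)>0$ and $16(aT)^2\ln(a/\gamma^*(0))\le1$, then
$$
\gamma^*(T)\ge\big(1-2c_0(aT)^2\big)\gamma^*(0).
$$
Weak observability thus enters the required sampling rate only through the square root of a logarithm. We do not know whether the exponential term in Theorem 2 can be removed.

We now show that the exponent is sharp and that it depends on the norm.

**Theorem 3.** *Let the Lipschitz condition and $a=\|A\|$ refer to the $\ell_p$ norm, $1\le p\le\infty$. Put $\beta=\min\{p,p'\}$, where $1/p+1/p'=1$.*

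*(i) There is a constant $c_p$, depending only on $p$, such that $\gamma^*(0)-\gamma^*(T)\le c_p\,a\,(aT)^\beta$ for every system (1) and every $T>0$.*

*(ii) There are a single-output pair $(A,C)$ with $n\le3$ and a constant $c_p'>0$ such that $\gamma^*(0)-\gamma^*(T)\ge c_p'T^\beta$ for $0<T\le1$. For $p=2$ one can take $n=2$ and $c_2'=1/90$.*

**Proof:** (i) As in Theorem 2, let $T=1$, let $a$ be small, and take a persistent $(\gamma,1)$-hidden $e$ with $\gamma^*(T)<\gamma\le a$. Constants may now depend on $p$. Use $S$ from Lemma 2 and put $\rho=|e(t)|$.

By (2), $|e(S)-e(t)|\le ca\rho$. So $|e(S)|$, $|\bar e|$ and $|\tilde e(t)|$ all equal $\rho(1+O(a))$. By (5) and (7),

$$
|\dot{\tilde e}-A\tilde e|-\gamma|\tilde e|\le|\bar\delta|+2a\,\mathbb E|\delta(S)-\bar\delta|-\gamma|\bar e|+ca^3\rho . \tag{11}
$$

It suffices to bound the right side by $ca^{1+\beta}\rho$, for then $\tilde e$ is persistent and $(\gamma+ca^{1+\beta},0)$-hidden. Since $|\delta(S)|\le\gamma\rho(1+ca)$, the right side is at most $ca^2\rho$. This settles $p=1$ and $p=\infty$.

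For $1<p<\infty$, put $q=\max\{p,2\}$ and $s=\min\{p,2\}$. We use the uniform convexity and smoothness inequalities of $\ell_p$ [17]. They state that there are $d_1,d_2>0$, depending only on $p$, and for each $u$ linear functionals $J_u,J_u'$, such that for all $v$
$$
|u+v|^q\ge|u|^q+J_uv+d_1|v|^q,\qquad|u+v|^s\le|u|^s+J_u'v+d_2|v|^s .
$$
Take $u=\bar\delta$, $v=\delta(S)-\bar\delta$ in the first, and $u=\bar e$, $v=e(S)-\bar e$ in the second. Averaging gives
$$
|\bar\delta|^q+d_1\mathbb E|\delta(S)-\bar\delta|^q\le\gamma^q\,\mathbb E|e(S)|^q,\qquad \mathbb E|e(S)|\le|\bar e|+ca^s\rho .
$$
Taylor's formula about the mean gives $(\mathbb E|e(S)|^q)^{1/q}\le\mathbb E|e(S)|+ca^2\rho$. By Hölder's inequality,
$$
|\bar\delta|+2a\,\mathbb E|\delta(S)-\bar\delta|\le(1+ca^{q'})\,\gamma\,(|\bar e|+ca^s\rho).
$$
Since $\min\{q',s\}=\beta\le2$ and $\gamma\le a$, this gives the required bound on (11).

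(ii) Subscripts now denote components. For $2\le p\le\infty$ take

$$
A=\begin{bmatrix}0&0\\1&-1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}. \tag{12}
$$

A $(\gamma,0)$-hidden function has $e_1=0$ and $|\dot e_2+e_2|\le\gamma|e_2|$, so $\gamma^*(0)=1$. With $\tau=T/(2\pi)$ and $0<\epsilon\le\frac12$, consider

$$
e(t)=\begin{bmatrix}\epsilon\tau(1-\cos(t/\tau))\\1-\epsilon\tau^2\sin(t/\tau)\end{bmatrix},\qquad\delta=\dot e-Ae=\begin{bmatrix}\epsilon\sin(t/\tau)\\e_2-\epsilon\tau\end{bmatrix}. \tag{13}
$$

This $e$ is periodic and $e_1(kT)=0$. The quantity $\omega=\epsilon/e_2$ lies in $[0.98\epsilon,1.02\epsilon]$, and $|\delta|/|e|\le|(\omega,1-\omega\tau)|$.

- For $p<\infty$, take $\epsilon=\frac12\tau^{1/(p-1)}$. Then $\omega^{p-1}\le0.51\tau$, so $\omega^p+(1-\omega\tau)^p\le1-0.49\,\omega\tau\le1-0.24\,\tau^{p'}$.
- For $p=\infty$, take $\epsilon=\frac12$. The ratio is at most $1-0.49\tau$.
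- For $p=2$, the choice $\epsilon=\tau$ gives $\omega^2+(1-\omega\tau)^2\le1-0.89\tau^2$, and hence $|\delta|\le(1-T^2/90)|e|$.

For $1\le p\le2$ take

$$
A=\begin{bmatrix}0&1&0\\0&0&-2\\0&2&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\end{bmatrix}. \tag{14}
$$

Suppose that $e\neq0$ is $(\gamma,0)$-hidden on $\mathbb R$ with $\gamma<1$. Then $e_1=0$ and $\delta_1=-e_2$, so by continuity $|e_2|\le\gamma|e|$ at all times. Moreover $|\delta|_2\le|\delta|_p\le\sqrt2\,|e|_2$. The polar angle of $(e_2,e_3)$ therefore increases at a rate of at least $2-\sqrt2$, and $e_3$ vanishes at some time. At that time $|e_2|=|e|$, a contradiction. Thus $\gamma^*(0)\ge1$.

For the sampled output, put $e_2=\cos2t$, $e_3=\sin2t$ and $\psi=|(e_2,e_3)|_p\in[1,\sqrt2]$. On $I_k=[kT,(k+1)T]$ define
$$
e_1(t)=\int_{kT}^t(e_2-g_k\psi),\qquad g_k=\int_{I_k}e_2\Big/\int_{I_k}\psi .
$$
Then $e$ is bounded, $e_1$ vanishes at all sampling instants, and $|\delta|=|g_k|\psi\le|g_k||e|$ on $I_k$. The mean value theorem gives $\psi-|e_2|\ge|e_3|^p/(2\sqrt2)$. Also $|e_3|\ge T/\pi$ on at least half of $I_k$. Hence $|g_k|\le1-\frac18(T/\pi)^p$ for all $k$. $\triangle$

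## 4. Admissible Lipschitz Constant Via Euler Approximation

The Euler model used in [3] is

$$
x_{k+1}=(I+TA)x_k+Tf(x_k,kT),\qquad y_k=Cx_k . \tag{15}
$$

Let $\gamma_E(T)$ be the supremum of those $\gamma$ for which (15) has an observer for every $f\in\mathcal F_\gamma$. It bounds the constant certified by any design that guarantees convergence on (15). The following theorem shows that the Euler model can err in either direction.

**Theorem 4.** *Let the norm be Euclidean.*

*(i) There is an observable pair $(A,C)$ for which $\gamma^*(T)-\gamma_E(T)\ge T/(2\sqrt2)-O(T^2)$ as $T\to0$.*

*(ii) There is a pair $(A,C)$ with $n=3$ such that, for each $T\in(0,1]$, some time-invariant Lipschitz $f$ has both of the following properties. Model (15) has a globally exponentially convergent constant-gain observer. System (1) has no observer at sampling period $T$.*

**Proof:** (i) Let $x=(z,v)\in\mathbb R^2\times\mathbb R^2$ and
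$$
A=\begin{bmatrix}0&I\\0&A_0\end{bmatrix},\qquad A_0=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\qquad C=\begin{bmatrix}I&0\end{bmatrix}.
$$
A nonzero $(\gamma,0)$-hidden function has the form $(0,v)$, and the first block of $\delta$ is $-v$. Hence $\gamma\ge1$ and
$$
\frac d{dt}|v|\le\big(\sqrt{\gamma^2-1}-1\big)|v| .
$$
It cannot be persistent if $\gamma<\sqrt2$. By Theorem 1, $\gamma^*(T)\ge\sqrt2-O(T^2)$.

On the other hand, $I+TA_0=\varrho Q$, where $Q$ is a rotation and $\varrho=\sqrt{1-2T+2T^2}$. For $f(z,v)=(-v,\ T^{-1}(1-\varrho)Qv)$, model (15) has the nondecaying solutions $(0,Q^kv)$, all with zero output. Therefore
$$
\gamma_E(T)\le\sqrt{1+(1-\varrho)^2/T^2}=\sqrt2-\frac T{2\sqrt2}+O(T^2).
$$

(ii) Augment (12) with a measured first state $x_0$, for which the new row and column of $A$ are zero. Take $e,\delta$ from (13) with $\epsilon=\tau$, and put $\Delta=\delta e^T/|e|^2$. This matrix is smooth and periodic, and $\|\Delta\|\le1-T^2/90$. Let $\mathrm{sat}_\varrho$ be the projection onto the disc of radius $\varrho$, and define
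$$
f(x)=\big(1,\ \Delta(x_0)\,\mathrm{sat}_\varrho(x_1,x_2)\big).
$$
Its Lipschitz constant $\gamma$ is at most $\max\|\Delta\|+\varrho\max\|\dot\Delta\|$, which is less than one for small $\varrho$.

For small $\mu>0$, both $(t,0,0)$ and $(t,\mu e(t))$ solve (1). They have the same samples and do not approach each other, so (1) has no observer.

For (15), choose $L$ such that $I+TA-LC=\mathrm{diag}(0,0,1-T)$. The copy of (15) with injection $L(y_k-C\hat x_k)$ multiplies the error norm at each step by at most $1-T+T\gamma<1$. $\triangle$

**Remark 3.** Part (ii) does not contradict the practical convergence results of [3], [4]. Those results fix $f$ and let $T\to0$, while here $f$ depends on $T$. It shows that a constant certified on the Euler model at a fixed period need not be admissible for the plant at that period.

## 5. Nonlinear $H_\infty$ Observer Synthesis With Second-Order Loss

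The observer of Lemma 1 uses the entire data record. We now give a recursive observer, starting from the standard continuous-time condition [1], [2]. The norm is Euclidean. Consider

$$
\dot x=Ax+f(x,t)+w,\qquad y_k=Cx(t_k), \tag{16}
$$

where $w$ is an unknown, locally square-integrable disturbance. The sampling instants satisfy $t_0=0$, $0<t_{k+1}-t_k\le T$ and $t_k\to\infty$. Suppose that $P>0$, $G$ and $\gamma_0>0$ satisfy

$$
\begin{bmatrix}A^TP+PA-GC-C^TG^T+\gamma_0^2I&P\\P&-I\end{bmatrix}\le0 . \tag{17}
$$

This is an LMI in $(P,G,\gamma_0^2)$, so $\gamma_0$ can be maximized.

Write $|v|_P^2=v^TPv$ and $I_k=[t_k,t_{k+1}]$. For functions, $\|\cdot\|$ is the norm of $L^2(I_k)$. Let $\hat x_k$ satisfy $C\hat x_k=y_k$. For $g\in L^2(I_k)$, let $\Phi_k(g)$ be the solution of the linear least-squares problem
$$
\min_{\xi\in H^1(I_k)}\ |\xi(t_k)-\hat x_k|_P^2+\|\dot\xi-A\xi-g\|^2\quad\text{s.t.}\quad C\xi(t_k)=y_k,\quad C\xi(t_{k+1})=y_{k+1}.
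$$
Starting from any $\hat x_0$ with $C\hat x_0=y_0$, the proposed observer is

$$
\xi_k=\Phi_k\big(f(\xi_k(\cdot),\cdot)\big),\qquad\hat x_{k+1}=\xi_k(t_{k+1}). \tag{18}
$$

It is a one-step moving horizon scheme [18], related to linear sampled-data $H_\infty$ filtering [19]. The estimate $\hat x_{k+1}$ and the segment $\xi_k$ use the data up to $t_{k+1}$. Thus the intersample estimate is delayed by at most one sampling interval.

**Theorem 5.** *Consider system (16) with $f\in\mathcal F_\gamma$. Suppose that (17) holds and that*
$$
\gamma^2<\gamma_T^2:=\gamma_0^2-\tfrac94\|A\|^4T^2,\qquad \gamma_T>0 .
$$
*Then (18) has a unique solution, and fixed-point iteration converges to it in $L^2(I_k)$ with ratio at most $\gamma/\gamma_T$. If $w=0$, the error $x(t_k)-\hat x_k$ converges to zero globally and exponentially in $t_k$. For every $w$ and $N$, with $\mu=1/(\gamma_T-\gamma)$,*

$$
\sum_{k<N}\int_{I_k}|x-\xi_k|^2\le\mu^2\int_0^{t_N}|w|^2+\frac{\mu}{\gamma_T}|x(0)-\hat x_0|_P^2 . \tag{19}
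$$

**Proof:** We first show that every $e\in H^1(I_k)$ with $Ce(t_k)=Ce(t_{k+1})=0$ satisfies

$$
|e(t_{k+1})|_P^2+\gamma_T^2\|e\|^2\le\mathcal N(e)^2:=|e(t_k)|_P^2+\|\dot e-Ae\|^2 . \tag{20}
$$

Choose orthonormal coordinates $e=(z,v)$ in which $\ker C=\{z=0\}$, and partition $A$ and $P$ accordingly. Put $e'=(z,0)$ and $e''=(0,v)$. The Schur complement of (17), restricted to $\ker C$, gives

$$
|(A+P)e''|^2\le|Ae''|^2-\gamma_0^2|v|^2 . \tag{21}
$$

In particular $\gamma_0\le a$, and so $aT<\frac23$. Define
$$
\bar P=\begin{bmatrix}0&-A_{12}\\-A_{12}^T&P_{22}\end{bmatrix},\qquad M=A+\bar P=\begin{bmatrix}A_{11}&0\\A_{21}-A_{12}^T&A_{22}+P_{22}\end{bmatrix}.
$$
At both endpoints $e^T\bar Pe=|e|_P^2$. Completing the square therefore gives

$$
\mathcal N(e)^2-|e(t_{k+1})|_P^2=\|\dot e-Me\|^2+\|Ae\|^2-\|Me\|^2 . \tag{22}
$$

Since $|Me''|\le|(A+P)e''|$, (21) gives $|Ae''|^2-|Me''|^2\ge\gamma_0^2|v|^2$ and $|Me''|\le a|v|$. From the block form of $M$,
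$$
|(Ae')^TAe''|\le a^2|z||v|,\qquad|(Me')^TMe''|\le2a^2|z||v|,
$$
$$
|Ae'|^2-|Me'|^2=2(A_{21}z)^TA_{12}^Tz-|A_{12}^Tz|^2\ge-3a^2|z|^2 .
$$
Adding these estimates and using $\gamma_0\le a$, we get
$$
|Ae|^2-|Me|^2\ge\gamma_0^2|e|^2-6a^2|z||v|-4a^2|z|^2 .
$$

As $z$ vanishes at both endpoints, Wirtinger's inequality gives
$$
\|\dot e-Me\|\ge\|\dot z-A_{11}z\|\ge(\pi/T-a)\|z\| .
$$
For $aT<\frac23$ we have $(\pi/T-a)^2-4a^2\ge4/T^2$. The right side of (22) is thus at least
$$
\gamma_0^2\|e\|^2+\frac4{T^2}\|z\|^2-6a^2\|z\|\|v\|\ \ge\ \gamma_0^2\|e\|^2-\frac94a^4T^2\|v\|^2,
$$
which proves (20).

Next, the map $\xi\mapsto(\xi(t_k),\dot\xi-A\xi)$ identifies $H^1(I_k)$ with the Hilbert space $\mathbb R^n\times L^2(I_k)$, whose first factor carries $|\cdot|_P$. Under this identification, $\Phi_k(g)$ is the orthogonal projection of $(\hat x_k,g)$ onto the closed affine subspace defined by the two measurements.

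Projections are nonexpansive, so (20) gives
$$
\gamma_T\|\Phi_k(g)-\Phi_k(g')\|\le\|g-g'\| .
$$
The map in (18) is therefore a contraction of $L^2(I_k)$ with ratio at most $\gamma/\gamma_T$.

The true state lies in the same affine subspace. Put $e=x-\xi_k$ and $V_k=|x(t_k)-\hat x_k|_P^2$. Nonexpansiveness and (20) give

$$
V_{k+1}+\gamma_T^2\|e\|^2\le\mathcal N(e)^2\le V_k+\big(\gamma\|e\|+\|w\|\big)^2 . \tag{23}
$$

By the Cauchy–Schwarz inequality, the last square is at most $\gamma_T(\gamma\|e\|^2+\mu\|w\|^2)$. Hence
$$
V_{k+1}-V_k\le\gamma_T\big(\mu\|w\|^2-\mu^{-1}\|e\|^2\big),
$$
and summation proves (19).

Finally, let $w=0$. By (23), $\|e\|^2\le c(V_k-V_{k+1})$ and $\|\dot e\|^2\le cV_k$, with $c$ independent of $k$. For $0<\epsilon\le t_{k+1}-t_k$, averaging over $[t_{k+1}-\epsilon,t_{k+1}]$ gives
$$
|e(t_{k+1})|^2\le\frac2\epsilon\|e\|^2+2\epsilon\|\dot e\|^2 .
$$
So $(1+\epsilon/c_1)V_{k+1}\le(1+\epsilon^2)V_k$ for some $c_1>0$ independent of $k$. The choice $\epsilon=(t_{k+1}-t_k)\min\{1,1/(2c_1T)\}$ makes $\epsilon^2\le\epsilon/(2c_1)$. It follows that $V_{k+1}\le\exp(-\alpha(t_{k+1}-t_k))V_k$ for a fixed $\alpha>0$. $\triangle$

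**Remark 4 (Sampling period).** The condition of Theorem 5 reads
$$
T<\frac{2\sqrt{\gamma_0^2-\gamma^2}}{3\|A\|^2}.
$$
The allowed period scales with the square root of the unused Lipschitz margin. It does not depend on the continuous-time gain $P^{-1}G$ or on the condition number of $P$.

**Remark 5 (The LMI value and the true limit).** Theorem 1 is not a consequence of Theorem 5. For a function $e$ with values in $\ker C$, (17) implies $\frac d{dt}|e|_P^2\le|\dot e-Ae|^2-\gamma_0^2|e|^2$. For the pair (14), averaging along $e=(0,\cos2t,\sin2t)$ gives $\gamma_0\le1/\sqrt2$, whereas $\gamma^*(0)\ge1$.

**Example.** For the pair (12), $\|A\|=\sqrt2$, and (17) holds with $P=I$, $G=[1\ \ 1]^T$ and $\gamma_0=1=\gamma^*(0)$. Theorems 3 and 5 give
$$
\sqrt{1-9T^2}\le\gamma^*(T)\le1-\frac{T^2}{90},\qquad0<T<\tfrac13 .
$$
Take $\gamma=1-\varepsilon$ with $0<\varepsilon<1/90$. Observer (18) converges for every $f\in\mathcal F_\gamma$ when $T\le\sqrt\varepsilon/3$. When $\sqrt{90\varepsilon}\le T\le1$, some $f\in\mathcal F_\gamma$ has no observer. The square root in Remark 4 is therefore the best possible order.

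### 5.1 Higher Order Approximate Models

An observer designed on an approximate model of any order still sees only the samples. For $\gamma>\gamma^*(T)$, the proof of Lemma 1 produces an $f\in\mathcal F_\gamma$, linear in $x$, with a nondecaying solution whose output samples all vanish. This solution can be scaled arbitrarily. No estimator then has even an ultimate error bound that is uniform in the initial state.

A more accurate model may thus reduce the first-order defect in Theorem 4(i), but it cannot remove the second-order loss in Theorem 3(ii). Theorem 5 assumes that (18) is solved exactly; the effect of numerical quadrature is not analyzed here.

## 6. Conclusion

For known, globally Lipschitz, time-varying nonlinearities and exact linear measurements, periodic sampling lowers the maximum admissible Euclidean Lipschitz constant by at most $3\|A\|^3T^2$. The order is sharp, and it becomes $T^{\min\{p,p'\}}$ for the $\ell_p$ norm. The Euler model can misjudge the Euclidean constant in both directions. A one-step smoothing observer retains the constant certified by the continuous-time LMI up to second order and has an explicit disturbance attenuation level. The best numerical constants, and the need for the exponential term in Theorem 2, remain open.
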